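# Optimal Error Floors for Global Contrastive Learning: Augmentation Consistency, Batch Size and Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan et al. (2022) bound the limiting gradient norm of SimCLR on the global contrastive objective by $O(1/\sqrt B)$, and that of SogCLR by $O(\epsilon)$. Here $B$ is the batch size and $\epsilon$ measures the disagreement between two augmentations of one image. We determine how far these bounds can be improved by any algorithm that works with in-batch similarity scores. At fixed temperature $\tau$ and fixed $B\ge3$, the optimal error is $\Theta(\epsilon^2)$, even with unlimited time and memory, whereas the error of SogCLR is $\Theta(\epsilon^{3/2})$. We also find the joint dependence on the three parameters. Up to logarithmic factors, for $\epsilon\gg e^{-1/\tau}$ and $B\ll e^{2/\tau}$ the optimal error is
$$\min\{1,\epsilon^2D\}\,D^{\,1-\tau\ln D},\qquad D=\max\{B,e^{1/\tau}\}.$$
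A single-loop algorithm with one scalar per image attains these errors in polynomially many iterations.

## 1 Introduction

The global contrastive objective of Yuan et al. [1] has one normalizer for every augmented view of every image. SimCLR [2] estimates this normalizer from the current batch. SogCLR [1] replaces it with a running average shared by all views of the image. Both methods leave an error that does not disappear with more iterations. For SogCLR, this error is bounded under a consistency condition: two views of an image give scores that differ by at most $\epsilon$ in root mean square.

These guarantees are upper bounds. They leave open whether the error is necessary, how small $\epsilon$ must be for it to be negligible, and whether a larger batch reduces it. We answer these questions. With $\kappa=e^{1/\tau}$, our contributions are the following.

- At fixed temperature, the worst-case error of SogCLR is $\Theta(\epsilon^{3/2})$. So the bound of [1] can be improved without changing the algorithm (Theorem 1).
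- A clipped correction, computed from the second view already in the batch, reduces the error to $O(\kappa\epsilon^2/\tau^2)$ with $B=3$ (Theorem 2). No in-batch algorithm improves the exponent $2$ at any fixed batch size (Theorem 3).
- For $\epsilon\gg1/\kappa$, we prove matching upper and lower bounds in $\epsilon$, $B$ and $\tau$ together (Theorems 2 and 4). The table lists them up to factors polylogarithmic in $\kappa$ and in the number of iterations.

| Batch size | Optimal error |
|---|---|
| $3\le B\le\kappa$ | $\min\{1,\epsilon^2\kappa\}$ |
| $\kappa\le B\ll\kappa^2$ | $\min\{1,\epsilon^2B\}\,(\kappa/B)^{\tau\ln B}$ |
| $B\ge C\kappa^2\ln^2(\kappa/\delta)$ | at most $O(\delta)$, for every $\epsilon$ |

In the worst case, then, a batch of three images reaches essentially the same error as a batch of $e^{1/\tau}$ images. That common error is negligible only when $\epsilon^2\ll e^{-1/\tau}$.

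## 2 Related Work

**Global Contrastive Loss.** Methods for finite-sum coupled compositional optimization [3, 4] keep one estimate per anchor and converge without an error floor. So does EMC² [5], which keeps one Markov chain per anchor. To apply these guarantees to the objective studied here, one must count every view as an anchor, so memory grows with the number of augmentations. This is the cost that [1] set out to avoid. MoCo [6] and NeuCLIP [7] carry feature vectors across iterations, which places them outside our algorithm class.

**Bias from Finitely Many Negatives.** The mini-batch loss approaches its limit at rate $O(1/\sqrt B)$ [8]. Whiteley [9] sharpens this to $O(e^{4/\tau}/B)$ and shows that an exponential dependence on $1/\tau$ is needed for the standard estimator. In conditional stochastic optimization, extrapolation gives bias $O(B^{-k})$ for fixed $k$ [10], and multilevel estimators use a number of inner samples that grows with the accuracy [11]. The lower bounds of [12] concern an abstract oracle with a prescribed bias. We know of no earlier bound better than $O(\epsilon)$ under the consistency condition, and of no lower bound under it.

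**Proof Techniques.** Estimating a reciprocal by a Neumann series is classical [13], and its first-order term is a one-step bias correction [14]. Lemma 2 is a version for spherical caps of known inequalities for the spread and maximum diversity of a metric space [15, 16]. Our lower bounds use parity distributions, as in bounded indistinguishability [17], and moment matching, as in entropy estimation [18]. Matching power sums by shifting a polynomial by a constant comes from the Prouhet–Tarry–Escott problem [19].

## 3 Optimal Error for the Global Contrastive Objective

**Notations.** There are $n$ images $\mathbf x_1,\dots,\mathbf x_n$ and a distribution $\mathcal P$ over augmentations. A *view* of $\mathbf x_i$ is $v=\mathcal A(\mathbf x_i)$ with $\mathcal A\sim\mathcal P$. We write $z\sim\mathcal S_i$ for a view of a uniformly random image other than $\mathbf x_i$. The encoder $E$ has parameters $\mathbf w\in\mathbb R^d$ and outputs unit vectors. For a view $v$ of $\mathbf x_i$, put
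$$s(v,z)=E(v)^\top E(z),\qquad K(v,z)=e^{s(v,z)/\tau},\qquad g(v)=\mathbb E_{z\sim\mathcal S_i}K(v,z),\qquad g_i=\mathbb E[g(v)\mid i].$$
Throughout, $0<\tau\le1/2$, $0<\epsilon\le1$, $B\ge3$, and
$$\kappa=e^{1/\tau},\qquad D=\max\{B,\kappa\},\qquad n\ge D/\tau,\qquad \mathcal E(D)=\min\{1,\epsilon^2D\}\,D^{1-\tau\ln D}.$$
Constants in $O$, $\Omega$ and $\asymp$ are absolute unless a dependence is stated.

### 3.1 The Objective and the Class of Algorithms

Let $i$ be uniform and let $v,v'$ be independent views of $\mathbf x_i$. Up to additive constants, the V1 and V2 objectives of [1] are
$$F=-\mathbb E\,s(v,v')+\tau\,\mathbb E\ln g(v),\qquad F_{v2}=-\mathbb E\,s(v,v')+\tau\,\mathbb E\ln g_i .$$
We omit the small constant that [1] adds inside the logarithm, since $g\ge1/\kappa$. The goal is a stationary point of $F$.

**Assumption 1.** For every $\mathbf w$:

1. Every score is twice continuously differentiable, with $\|\nabla s\|\le1$ and $\|\nabla^2s\|\le1$.
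2. For every $i$, $\ \mathbb E_{v,v',z\sim\mathcal S_i}\,(s(v,z)-s(v',z))^2\le\epsilon^2$.

The second part is the consistency condition of [1, Theorem 2].

An **in-batch algorithm** runs for $T$ iterations. In each one, $B$ images are drawn uniformly with replacement, and two fresh views of each are generated. The algorithm receives the image indices and, for every pair of the $2B$ views, the score as an entire function of $\mathbf w$. It has unlimited memory and computation, may be randomized, and finally outputs $\widehat{\mathbf w}$.

This class contains SimCLR, SogCLR, every loss defined on in-batch scores, and methods that evaluate a batch at several points. It excludes replaying a view or storing its feature vector. For given $n,B,\tau,\epsilon$, define
$$\mathrm{Err}(T)=\inf_{\text{in-batch algorithms}}\ \sup\ \mathbb E\|\nabla F(\widehat{\mathbf w})\|.$$
The supremum is over all encoders and augmentation distributions, in any dimensions, that satisfy Assumption 1.

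### 3.2 SogCLR and its Exact Error

SogCLR converges to stationarity for $F_{v2}$ [1, Theorem 3]. Its error on $F$ is therefore determined by the gap between the two gradients.

**Theorem 1.** *There are $c,C>0$, depending only on $\tau$, such that:*

*(a) Under Assumption 1, $\|\nabla F-\nabla F_{v2}\|\le C\epsilon^{3/2}$ everywhere.*

*(b) For every $\epsilon\le c$, some instance satisfying Assumption 1 has $\|\nabla F\|+\|\nabla F_{v2}\|\ge c\,\epsilon^{3/2}$ everywhere.*

**Remark:** Every method that solves V2 has worst-case limiting error $\Theta(\epsilon^{3/2})$ on V1, whatever its batch size. All proofs are in the appendix.

### 3.3 A Corrected Algorithm and its Convergence

Let $v,v'$ be the views of the first image $\mathbf x_i$ in the batch. Let $z_1,\dots,z_{B-1}$ be one view of each remaining image. We need to estimate $\tau\nabla\ln g(v)$, and we use two estimators.

The first uses a scalar $u_i$ that tracks $g_i$:
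$$\mathbf a=\frac{K(v,z_1)\nabla s(v,z_1)}{u_i}\cdot\frac{\big(2K(v',z_2)-K(v,z_2)\big)_+}{u_i}.\tag{1}$$
The left factor is the SogCLR estimator. Without the positive part, the right factor would be a Newton correction from $1/g_i$ toward $1/g(v)$. The positive part prevents a large overshoot when $g(v)\gg g_i$.

The second estimator ignores $u_i$. Fix an integer $k\ge1/\tau$ and set
$$m=\lfloor(B-1)/(k+1)\rfloor,\qquad \zeta=600k\kappa/m,$$
with $\zeta=\infty$ if $m=0$. If $m\ge1$, form disjoint groups $G_0,\dots,G_k$ of $m$ negatives each, with $z_1,z_2\notin G_0$. Let $\hat g_l$ be the mean of $K(v,z)$ over $G_l$, and let $Y_l=\min\{\hat g_l/\hat g_0,2\}$. Define
$$\mathbf n=\frac{\frac1m\sum_{z\in G_1}K(v,z)\nabla s(v,z)}{\max\{\hat g_0,\hat g_1/2\}},\qquad \mathbf b=\mathbf n\sum_{j=1}^k\prod_{l=2}^j(1-Y_l).\tag{2}$$

**Algorithm 1.** Start from any $\mathbf w_1$, with $u_1=\dots=u_n=1$. For $t=1,\dots,T$:

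1. Draw a batch. If its first image $\mathbf x_i$ occurs in it again, leave all variables unchanged and go to the next iteration.
2. If $m\ge1$ and $\hat g_0\ge\zeta$, set $\widehat{\mathbf h}=\mathbf b$. Otherwise set $\widehat{\mathbf h}=\mathbf a$.
3. Set $\mathbf m_t=-\nabla s(v,v')+\widehat{\mathbf h}$ and $\mathbf w_{t+1}=\mathbf w_t-\eta\,\mathbf m_t$.
4. Set $u_i\leftarrow(1-\gamma)u_i+\gamma K(v,z_1)$.

All scores are evaluated at $\mathbf w_t$. Output $\mathbf w_{t'}$ for a uniformly random $t'\in\{1,\dots,T\}$.

**Theorem 2.** *Let $\delta\in(0,1)$ and $k=\lceil\max\{1/\tau,\log_2(1/\delta)\}\rceil$. There are $\gamma$, $\eta$ and $T_0=n\cdot\mathrm{poly}(\kappa,1/\delta)$, not depending on $\epsilon$, such that under Assumption 1, for every $T\ge T_0$,*
$$\big(\mathbb E\|\nabla F(\mathbf w_{t'})\|^2\big)^{1/2}\le O(\delta)+\begin{cases}O(\kappa\epsilon^2/\tau^2)&\text{for every }B\ge3,\\ O(k^6\,\mathcal E(D))&\text{if }B\le\kappa^2,\\ 0&\text{if }B>4800k^2\kappa^2.\end{cases}$$

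**Remark:** A single normalizer can be as small as $1/\kappa$, which suggests the constant $\kappa^2$ in the first case. On the sphere, however, only an $O(e^{-(a+a^2)/\tau})$ fraction of views can have $g(v)\le e^{-a/\tau}$, for $0\le a\le\min\{1,\tau\ln D-1\}$. Such views lie in a common cap and so act as hard negatives for one another. This geometry gives both the constant $\kappa$ and the factor $D^{1-\tau\ln D}$. We have not optimized the polynomial $T_0$.

### 3.4 Lower Bounds for All In-Batch Algorithms

**Theorem 3.** *For every $B$ and $\tau$ there is $c>0$ such that $\mathrm{Err}(T)\ge c\,\epsilon^2$ for all $\epsilon$, all $n\ge2B+4$ and all $T$.*

**Remark:** With Theorem 2, the optimal limiting error at fixed $B$ and $\tau$ is $\Theta(\epsilon^2)$. The next theorem shows that the dependence on $B$ and $\tau$ in Theorem 2 is also optimal.

**Theorem 4.** *Let $\ell$ be the least even integer with $\ell\ge\min\{\ln(8\kappa T),\,2B+1\}$. If $\epsilon^2\ge\ell^5/\kappa^2$ and $D\le\kappa^2/(e^3\ell^7)$, then*
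$$\mathrm{Err}(T)\ge\Omega\big(\tau\,\ell^{-11}\,\mathcal E(D)\big).$$

Both lower bounds hold with a single parameter, $d=1$. Substituting into Theorems 2 and 4 gives the exact exponent.

**Corollary 1.** *Fix $b,q\in(0,2)$ and put $\bar b=\max\{1,b\}$. Let $\tau\to0$ with $B=\lceil\kappa^b\rceil$ and $\epsilon^2=\kappa^{-q}$. Suppose that $T\ge T_0$ for $\delta=\kappa^{-2}$, and that $\ln T\le\kappa^{o(1)}$. Then*
$$\mathrm{Err}(T)=\kappa^{-\bar b(\bar b-1)-(q-\bar b)_++o(1)}.$$

**Remark:** If $b,q\le1$, the exponent is zero. An exponentially small $\epsilon$ and an exponentially large batch may thus still leave an error of $\kappa^{-o(1)}$. The logarithmic factors are large, so these results describe scaling and do not give numerical thresholds at practical temperatures.

## 4 Extensions

**Visible Augmentations.** Revealing which operator produced each view does not help when there are many operators. Let $\mathcal P$ be uniform on $N$ operators. Draw the type of each image–operator pair independently from the law used in our constructions, and let $N\to\infty$ with $T$ fixed.

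With probability tending to one, no operator repeats, and then the operator names carry no information. There are finitely many types and their frequencies converge. Hence $F'$ converges uniformly, and the consistency condition, which holds with strict slack, persists. Theorems 3 and 4 follow with smaller constants.

**Chosen Batches.** The coupling in Theorem 3 is made separately for each batch, given its images. That theorem therefore also holds when the algorithm chooses the images adaptively.

**Consistency Along the Trajectory.** The proof of Theorem 2 uses the consistency condition only at the iterates.

## 5 Conclusion

We have shown that the error floor of SogCLR can be lowered to order $\epsilon^2$ and no further by in-batch algorithms, and we have determined its dependence on batch size and temperature. Two questions remain open. For $\epsilon\ll e^{-1/\tau}$, we know the exponent of $\epsilon$ but not its optimal coefficient. Also, the instances in Theorem 4 use an embedding dimension exponential in $1/\tau$ or larger, and the optimal error may be smaller in low dimension.

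## A Notations in the Proofs

A view carries the index of its image. Unless stated otherwise, $\mathbf w$ is fixed, $i$ is uniform, $v,v'$ are independent views of $\mathbf x_i$, and $z\sim\mathcal S_i$. Put
$$\mathbf h(v)=\frac{\mathbb E_z[K(v,z)\nabla s(v,z)]}{g(v)},\qquad r(v)=\frac{g(v)}{g_i},\qquad \xi=s(v,z)-s(v',z),\qquad \chi(v)=\mathbb E[\xi^2\mid v].$$
Then $\|\mathbf h\|\le1$, $\mathbb E[r\mid i]=1$, $\mathbb E[\chi\mid i]\le\epsilon^2$, and
$$\nabla F=-\mathbb E\nabla s(v,v')+\mathbb E\,\mathbf h(v).$$
The quantities $K$, $g$ and $g_i$ lie in $[1/\kappa,\kappa]$.

Let $\bar E_i=\mathbb E[E(v)\mid i]$, $\boldsymbol\mu=\mathbb E\bar E_i$ and $\boldsymbol\mu_i=\mathbb E_{z\sim\mathcal S_i}E(z)$. Then $\|\boldsymbol\mu_i-\boldsymbol\mu\|\le2/n\le\tau$.

## B Proof of Theorem 1

In this section constants may depend on $\tau$.

**(a)** Since $\tau\nabla\ln g_i=\mathbb E[r\mathbf h\mid i]$,
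$$\nabla F_{v2}-\nabla F=\mathbb E[(r-1)\mathbf h]=\tfrac12\,\mathbb E\big[(r(v)-r(v'))(\mathbf h(v)-\mathbf h(v'))\big].$$
Fix a unit vector $\mathbf e\in\mathbb R^d$. From $|K(v,z)-K(v',z)|\le\kappa|\xi|/\tau$ we get
$$|r(v)-r(v')|=O(\mathbb E_z|\xi|),\qquad |\mathbf e^\top(\mathbf h(v)-\mathbf h(v'))|=O\big(\mathbb E_z|\xi|+\mathbb E_z|\mathbf e^\top\nabla\xi|\big).$$
As in Landau's inequality, Taylor's formula and $\|\nabla^2\xi\|\le2$ give
$$|\mathbf e^\top\nabla\xi(\mathbf w)|\le\epsilon^{-1/2}\,|\xi(\mathbf w+\sqrt\epsilon\,\mathbf e)-\xi(\mathbf w)|+\sqrt\epsilon .$$
So $\mathbf e^\top\nabla\xi$ has $L^2$ norm at most $3\sqrt\epsilon$. Cauchy–Schwarz now gives the bound $O(\epsilon\cdot\sqrt\epsilon)$.

**(b)** Give $n_1=\lfloor n/2\rfloor$ images two equally likely views, with features $(\cos(\varphi\pm\psi),\sin(\varphi\pm\psi))$. Give every view of the other images the feature $(0,1)$.

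Write $F=\Phi_1(\varphi,\psi)$ and $F_{v2}=\Phi_2(\varphi,\psi)$. These functions are smooth, even in $\psi$, and equal at $\psi=0$. Hence, uniformly in $n$,
$$\partial_\varphi\Phi_j=A+O(|\varphi|+\psi^2),\qquad \partial_\psi\Phi_j=2A_j\psi+O\big(|\psi|(|\varphi|+\psi^2)\big).$$
We have $A=\Omega(1)$, because near the origin increasing $\varphi$ raises all scores between the two kinds of images and changes no other score.

Let $g_\pm$ be the normalizers of the two views. Then
$$\Phi_2-\Phi_1=\frac{\tau n_1}{n}\ln\cosh\Big(\tfrac12\ln\frac{g_+}{g_-}\Big),\qquad g_+-g_-=\frac{n-n_1}{n-1}\big(e^{\sin(\varphi+\psi)/\tau}-e^{\sin(\varphi-\psi)/\tau}\big),$$
so $A_2-A_1=\Omega(1)$.

Now let $\theta=w/\sqrt\epsilon$, $\psi=\frac\epsilon4\sin\theta$ and $\varphi=(\epsilon^2\sin2\theta-A_2\psi^2)/A$. Then $|\xi|\le2|\psi|\le\epsilon$, $|s'|=O(\sqrt\epsilon)$ and $|s''|\le\frac14+O(\epsilon)$. So Assumption 1 holds for small $\epsilon$. Moreover,
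$$F_{v2}'=2\epsilon^{3/2}\cos2\theta+O(\epsilon^{7/2}),\qquad F_{v2}'-F'=\frac{A_2-A_1}{16}\,\epsilon^{3/2}\sin2\theta+O(\epsilon^{7/2}).$$
One of $|\cos2\theta|$ and $|\sin2\theta|$ is at least $1/\sqrt2$, which proves the claim. ∎

## C Proof of Theorem 2

An iteration passes Step 1 with probability $p=(1-1/n)^{B-1}\ge1/2$, independently of $(i,v,v')$. Given that it passes, the negatives are i.i.d. from $\mathcal S_i$. In Lemmas 1 and 3 we condition on this event and take $u_i=g_i$. The tracking error is added at the end.

**Lemma 1.** *There is $\rho(v)\ge0$ with $\|\mathbb E[\mathbf a\mid v]-\mathbf h(v)\|\le\rho(v)$,*
$$\rho(v)\le\frac{5\kappa\chi(v)}{\tau^2g_i},\qquad\text{and}\qquad\rho(v)\le\max\{1,2r(v)-1\}.$$

*Proof.* Write $K=K(v,z)$ and $K'=K(v',z)$, and take expectations over $(v',z)$. Let $\tilde r=\mathbb E\min\{K,2K'\}/g_i\in[0,2]$. Given $v$, the two factors in (1) are independent, so $\mathbb E[\mathbf a\mid v]=r(2-\tilde r)\mathbf h$. Put $\rho=|1-r(2-\tilde r)|$. The last bound is then immediate.

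For the other bound, write
$$1-r(2-\tilde r)=(1-\tilde r)^2-(r-\tilde r)(2-\tilde r),$$
which is a difference of nonnegative terms.

We have $\tilde r-1=\mathbb E[K'(\min\{e^{\xi/\tau},2\}-1)]/g_i$ and $|\min\{e^x,2\}-1|\le2|x|$. Since $\mathbb EK'=g_i$, Cauchy–Schwarz gives
$$(1-\tilde r)^2\le\frac{4\,\mathbb E[K'\xi^2]}{\tau^2g_i}\le\frac{4\kappa\chi}{\tau^2g_i}.$$
By Markov's inequality,
$$(r-\tilde r)(2-\tilde r)\le\frac{2\,\mathbb E(K-2K')_+}{g_i}\le\frac{2\kappa\Pr(\xi>\tau\ln2)}{g_i}\le\frac{5\kappa\chi}{\tau^2g_i}.\qquad∎$$

Let $a_0=\tau\ln D-1\ge0$, so that $D^{1-\tau\ln D}=e^{-(a_0+a_0^2)/\tau}$.

**Lemma 2.** *Let $0\le a\le\min\{1,a_0\}$ and $\|\mathbf e\|\le1$. Let $\mathcal V$ be a set of views with $\mathbf e^\top E(v)\ge a$, and let $I$ be a set of images with $\mathbf e^\top\bar E_i\ge a$. Then both $\mathbb E[\mathbf 1_{\mathcal V}/g(v)]$ and $\mathbb E[\mathbf 1_I/g_i]$ are at most $15e^{-a^2/\tau}$.*

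*Proof.* Let $f(v)$ be $\mathbf 1_{\mathcal V}/g(v)$ or $\mathbf 1_I/g_i$, and let $M=\mathbb Ef$. In both cases $f\le\kappa$ and $\mathbb E[f^2g]=M$. Since $\kappa/(n\tau)\le e^{-a_0/\tau}\le e^{-a^2/\tau}$, we may assume that $M>\kappa/(n\tau)$.

Let $\nu$ be the law on views with density $f/M$. It gives each image mass at most $\kappa/(nM)<\tau$. Draw two views independently from $\nu$, and let $J$ indicate that their images differ. Then $\omega:=\Pr(J=0)\le\tau\le\frac12$. The mean score of the pair is $\|\mathbb E_\nu E(v)\|^2\ge a^2$. Therefore
$$\mathbb E_{\nu\otimes\nu}[s\mid J=1]\ge\frac{a^2-\omega}{1-\omega}\ge a^2-2\tau .$$
Jensen's inequality gives $\mathbb E_{\nu\otimes\nu}[KJ]\ge\frac12e^{a^2/\tau-2}$.

On the other hand, let $v_1,v_2$ be independent views of uniformly random images. By symmetry and $xy\le(x^2+y^2)/2$,
$$M^2\,\mathbb E_{\nu\otimes\nu}[KJ]=\mathbb E[f(v_1)f(v_2)KJ]\le\mathbb E[f(v_1)^2KJ]\le\mathbb E[f^2g]=M.$$
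Hence $M\le2e^2e^{-a^2/\tau}$. ∎

Taking $a=0$ and $\mathbf e=0$ gives $\mathbb E[1/g_i]\le15$. With Lemma 1,
$$\mathbb E\rho\le\min\{3,\ 75\kappa\epsilon^2/\tau^2\}.\tag{3}$$
From now on, let $\mathcal V=\{v:g(v)\le2\zeta\}$ and $\beta=\mathbb E[\mathbf 1_{\mathcal V}\,\rho]$.

**Lemma 3.** $\|\mathbb E\widehat{\mathbf h}-\mathbb E\mathbf h\|\le\beta+O(2^{-k})$.

*Proof.* If $m=0$, this is Lemma 1. Otherwise fix $v$, write $g=g(v)$, and put $p_0=2e^{-4k}$. Chernoff's bounds for variables in $[0,\kappa]$ give:

- If $g\ge\zeta/2$, then $\Pr(|\hat g_l-g|>g/5)\le2e^{-mg/(75\kappa)}\le p_0$.
- If $g<\zeta/2$, then $\Pr(\hat g_0\ge\zeta)\le e^{-m\zeta/(6\kappa)}\le p_0$.

Given $v$, the estimator $\mathbf a$ is independent of $\hat g_0$. It is selected with probability at most $\mathbf 1_{\mathcal V}+p_0$. By (3), its contribution to the total bias is at most $\beta+3p_0$.

For $\mathbf b$, note that $\|\mathbf n\|\le Y_1\le2$ and $\|\mathbf b\|\le2k$. At a cost of $(2k+1)p_0$, we may assume that $g\ge\zeta/2$ and condition on a value of $\hat g_0$ within $g/5$ of $g$. Then $\theta=g/\hat g_0\in[5/6,5/4]$.

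Let $\bar Y$ and $\bar{\mathbf n}$ be the conditional means of $Y_1$ and $\mathbf n$. Clipping occurs only if $\hat g_1>2\hat g_0$, which has probability at most $p_0$. It changes each quantity by at most $\kappa^2$. Thus
$$|\bar Y-\theta|\le\kappa^2p_0,\qquad\|\bar{\mathbf n}-\theta\mathbf h\|\le\kappa^2p_0,\qquad\text{where }\kappa^2p_0\le2e^{-2k}<\tfrac14 .$$
In particular $|1-\bar Y|\le\frac12$. The groups are independent, so the conditional mean of $\mathbf b$ is $(\bar{\mathbf n}/\bar Y)(1-(1-\bar Y)^k)$. Since $\|\bar{\mathbf n}\|\le\bar Y$, this is within $4\kappa^2p_0+2^{-k}$ of $\mathbf h$. ∎

**Lemma 4.** *If $B\le\kappa^2$, then $\beta=O(k^6\mathcal E(D))$. If $B>4800k^2\kappa^2$, then $\beta=0$.*

*Proof.* If $B\ge k+2$, then $m\ge B/(4k)$, so $2\zeta\le4800k^2\kappa/B$. The second claim follows because $\mathcal V$ is then empty.

For the first claim, we have $a_0\le1$. Put $\Lambda=4800e^2k^2$. If $B\le\Lambda\kappa$, then $e^{-(a_0+a_0^2)/\tau}\ge\Lambda^{-2}$, and (3) suffices.

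Otherwise $D=B$. Let $a=a_0-\tau\ln\Lambda\in(0,a_0)$ and $M=15e^{-a^2/\tau}$. Then
$$2\zeta\le e^{-a/\tau-2},\qquad M\le15\Lambda^2e^{-a_0^2/\tau}.$$
By Jensen's inequality, every $v\in\mathcal V$ has $\boldsymbol\mu_i^\top E(v)\le\tau\ln g(v)\le-a-2\tau$. Let
$$I=\{i:\boldsymbol\mu_i^\top\bar E_i\le-a-\tau\}.$$
Lemma 2 applies to $\mathcal V$ and $I$ with $\mathbf e=-\boldsymbol\mu$.

Suppose $v\in\mathcal V$ and $i\notin I$. Jensen's inequality gives $g_i\ge e^{-a/\tau-1}\ge g(v)$, so $\rho(v)\le1$. Also,
$$\chi(v)\ge\big(\boldsymbol\mu_i^\top(E(v)-\bar E_i)\big)^2\ge\tau^2,$$
so such views have total probability at most $\epsilon^2/\tau^2$. Using Lemma 1 for $i\in I$, we obtain
$$\beta\le\frac{\epsilon^2}{\tau^2}+\frac{5\kappa\epsilon^2}{\tau^2}\,\mathbb E\frac{\mathbf 1_I}{g_i}\le6k^2\epsilon^2\kappa M=O(k^6)\,\epsilon^2D\,e^{-(a_0+a_0^2)/\tau}.$$
Alternatively, on $\mathcal V$ we have $\rho\le1+4\zeta\mathbf 1_I/g_i$ and $1\le2\zeta/g(v)$. Hence
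$$\beta\le6\zeta M=O(k^6)\,e^{-(a_0+a_0^2)/\tau}.$$
The smaller of these two bounds is $O(k^6\mathcal E(D))$. ∎

**Completing the proof.** Every $u_i$ stays in $[1/\kappa,\kappa]$, so $\|\mathbf m_t\|\le G:=1+2\kappa^4+2k$. Choose
$$\gamma=\delta^2\kappa^{-12},\qquad\eta=\frac{\gamma^2\tau}{nG^2},\qquad T_0=\Big\lceil\frac1{\eta\delta^2}\Big\rceil .$$
Let $\Xi_t=\frac1n\sum_i\mathbb E(u_{i,t}-g_i(\mathbf w_t))^2$, where $u_{i,t}$ is the value before iteration $t$. Each $u_i$ is updated with probability $p/n$, using an unbiased sample. Each $g_i$ is $(\kappa/\tau)$-Lipschitz. Therefore
$$\Xi_{t+1}\le\Big(1-\frac{p\gamma}n\Big)\Xi_t+\frac{p\gamma^2\kappa^2}{n}+\frac{2\kappa^2\eta G}{\tau}.$$
Summing over $t$ gives
$$\frac1T\sum_t\Xi_t\le\kappa^2\Big(\frac{2n}{\gamma T}+\gamma+\frac{4n\eta G}{\gamma\tau}\Big)\le3\kappa^2\gamma .$$

Let $\mathbf d_t$ be the bias of $\mathbf m_t$, given the past and given that Step 1 is passed. Replacing $g_i$ by $u_i$ changes (1) by at most $4\kappa^5|u_i-g_i|$. By Lemma 3,
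$$\frac1T\sum_t\mathbb E\|\mathbf d_t\|^2=O(\beta^2+4^{-k}+\kappa^{12}\gamma)=O(\beta^2+\delta^2).$$

The Hessian of $\tau\ln g(v)$ is a weighted mean of $\nabla^2s$ plus $1/\tau$ times a weighted covariance of $\nabla s$. So $F$ is $(2/\tau)$-smooth, and
$$\mathbb E_tF(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac{\eta p}2\|\nabla F(\mathbf w_t)\|^2+\frac{\eta p}2\|\mathbf d_t\|^2+\frac{\eta^2G^2}\tau .$$
Since $|F|\le2$, summing gives
$$\mathbb E\|\nabla F(\mathbf w_{t'})\|^2\le\frac{16}{\eta T}+\frac{4\eta G^2}\tau+O(\beta^2+\delta^2)=O(\beta^2+\delta^2).$$
The three cases follow from (3) and Lemma 4. ∎

## D Proof of Theorem 3

Both lower bounds use four instances $F_\sigma$, indexed by $\sigma\in\{\pm1\}^2$, with $w\in\mathbb R$. We write $\phi_1=\cos$ and $\phi_2=\sin$, so that $\max_j|\phi_j'|\ge1/\sqrt2$ everywhere. In each construction, all vectors named $\mathbf e$ or $\mathbf f$ are orthonormal.

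**Lemma 5.** *Let $\Delta_j(w)=\mathbb E_\sigma[\sigma_jF_\sigma'(w)]$, with $\sigma$ uniform. Suppose the observations from the four instances can be coupled so that they all coincide with probability at least $3/4$. Then $\mathrm{Err}(T)\ge\frac34\inf_w\max_j|\Delta_j(w)|$.*

*Proof.* Use the same internal randomness in all four runs. When the observations coincide, so do the outputs. At every $w$ we have $\mathbb E_\sigma|F'_\sigma(w)|\ge\max_j|\Delta_j(w)|$. ∎

In the rest of this section constants may depend on $B$ and $\tau$. It suffices to treat small $\epsilon$, because the class of instances grows with $\epsilon$.

**Construction.** Let $N=B+1$, $n_0=\lfloor n/(2N+2)\rfloor$ and $\pi=\epsilon^2/8$. For each $j\in\{1,2\}$ and $c\le N$, take $n_0$ images all of whose views have feature $\mathbf e_{j,c}$.

There remain $n_1\ge2n_0$ images. With probability $1-\pi$, a view of such an image has feature $\cos w\,\mathbf f_1+\sin w\,\mathbf f_2$. Otherwise the view is *rare*, and its feature is
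$$\frac{\mathbf f_j}{\sqrt2}+\frac1{\sqrt{2N}}\sum_{c=1}^Ny_c\,\mathbf e_{j,c}.$$
Here $j$ is uniform, and $y\in\{\pm1\}^N$ is uniform subject to $\prod_cy_c=\sigma_j$. The derivative bounds in Assumption 1 are clear, and $\mathbb E[\xi^2\mid i]\le4\cdot2\pi=\epsilon^2$.

**Coupling.** Fix the images of a batch. Since $N>B$, for each $j$ some class $(j,c)$ is absent. Flip $y_c$ in every rare view of type $j$ in that batch. This preserves every score at every $w$, and it exchanges the laws for $\sigma_j=1$ and $\sigma_j=-1$. So the observations can be coupled to coincide always.

**Separation.** Each $y_c$ is marginally uniform. So neither the positive-pair term nor the normalizer of a non-rare view depends on $\sigma$. A rare view of type $j$ has normalizer
$$Z_j(w)+\theta\sum_cy_c+O(\pi),\qquad Z_j(w)=\frac{n_1-1}{n-1}\,e^{\phi_j(w)/(\sqrt2\,\tau)}+\text{const},\qquad\theta=\frac{n_0}{n-1}\sinh\frac1{\tau\sqrt{2N}}.$$
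The derivative of the remainder is also $O(\pi)$, and the main term lies in $[1/\kappa,\kappa]$ for every $y$. With $y$ uniform on the whole cube,
$$\Delta_j(w)=\frac{\tau n_1\pi}{2n}\,Z_j'(w)\ \mathbb E_y\frac{\prod_cy_c}{Z_j(w)+\theta\sum_cy_c}+O(\pi^2).$$
Apply the fundamental theorem of calculus in each coordinate. The last expectation becomes
$$(-\theta)^NN!\ \mathbb E\Big(Z_j(w)+\theta\sum_cU_c\Big)^{-N-1},$$
with $U$ uniform on $[-1,1]^N$. Its absolute value is at least $\theta^NN!/\kappa^{N+1}$. Hence $\max_j|\Delta_j|=\Omega(\pi)$ for small $\pi$, and Lemma 5 applies. ∎

## E Proof of Theorem 4

We hide $\sigma$ in the sizes of small clusters of views. The sizes affect $F'$, but they cannot be detected from fewer than $\ell$ related views.

**Parameters.** Note that $\ell\ge6$. Define $a\in(0,1)$ by $D'=e^3\ell^2D=e^{(1+a)/\tau}$, and set
$$\alpha=e^{-(a+a^2)/\tau},\qquad H=\alpha D'=e^{(1-a^2)/\tau},\qquad\lambda=\frac{\ell^2}H,\qquad R=\Big\lfloor\frac{H\min\{1,\epsilon^2D'\}}{\ell^5}\Big\rfloor .$$
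The hypotheses give $H\ge\kappa^2/D'\ge\ell^5$ and $\epsilon^2D'H\ge\epsilon^2\kappa^2\ge\ell^5$. Hence
$$1\le R\le\kappa,\qquad R\ge\frac{D'\,\mathcal E(D')}{2\ell^5},\qquad\pi:=R\ell\lambda\le\frac{\min\{1,\epsilon^2D'\}}{\ell^2}.\tag{4}$$
Let $n_0=\lfloor\alpha n/4\rfloor$. Since $\alpha n\ge2\alpha D\ge2\ell^3/e^3>20$, we have $n_0/n\asymp(n_0-1)/(n-1)\asymp\alpha$.

Let $Q$ be the Chebyshev polynomial of the first kind of degree $\ell$. For each sign, the polynomial $Q(1-x)\mp\frac12$ has $\ell$ distinct roots $x_1^\pm,\dots,x_\ell^\pm$ in $(0,2)$. The two polynomials differ by a constant. So every symmetric polynomial of degree less than $\ell$ takes the same value on both sets of roots. Also $\sum_cx_c^\pm=\ell$, and logarithmic differentiation gives
$$\sum_{c=1}^\ell\frac1{t+x_c^\pm}=\frac{Q'(1+t)}{Q(1+t)\mp\frac12}\qquad(t>0).\tag{5}$$

**Construction.** Take two groups of $n_0$ images, indexed by $j=1,2$. The other images form the *bulk*, and all their views have feature
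$$\sqrt{1-\tau}\,\mathbf e_0+\sqrt\tau\,(\cos w\,\mathbf f_1+\sin w\,\mathbf f_2).$$
A view of an image $\mathbf x_i$ in group $j$ receives a random label $L$:

- For each $\iota\le R$ and $c\le\ell$, it receives the *shared* label $(j,\iota,c)$ with probability $\lambda x_c^{\sigma_j}$.
- With the remaining probability $1-\pi$, it receives the *private* label $i$.

Its feature is
$$\sqrt{1-\tau}\,\big(-a\,\mathbf e_0+\sqrt{1-a^2}\,\mathbf e_L\big)+\sqrt\tau\,\mathbf f_j .$$

The only scores that depend on $w$ are $-a(1-\tau)+\tau\phi_j(w)$, between the bulk and group $j$. So the first part of Assumption 1 holds.

For a bulk image, $\xi=0$. For any other image, $|\xi|\le1$, and $\xi\ne0$ only if $z$ has the same shared label as $v$ or $v'$. A negative has any given shared label with probability at most $\alpha\lambda/2$. By (4),
$$\mathbb E[\xi^2\mid i]\le2\pi\cdot\frac{\alpha\lambda}2=\frac{\pi\ell^2}{D'}\le\epsilon^2 .$$

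**Coupling.** Call the $\ell$ labels with a common $(j,\iota)$ a *block*. First draw the images of all batches. For each view outside the bulk, draw whether it is private and, if it is not, its block. This information has the same law for every $\sigma$, because each block has total probability $\ell\lambda$.

Given this information, the scores of a batch are determined by which views within each block have equal labels. These equality patterns are independent across blocks and batches. If a block receives $h<\ell$ views in a batch, the probability of each pattern is a symmetric polynomial of degree $h$ in the numbers $x_c^{\sigma_j}/\ell$. It therefore does not depend on $\sigma$.

So the observations can be coupled to coincide unless some block receives at least $\ell$ views in one batch. This is impossible if $\ell>2B$. Otherwise $\ell\ge\ln(8\kappa T)$. The $B$ batch positions hit a given block independently, each with probability at most $(\alpha/4)\cdot2\ell\lambda=\ell^3/(2D')$. At least $\ell/2$ positions must hit it, which has probability at most
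$$\binom B{\ell/2}\Big(\frac{\ell^3}{2D'}\Big)^{\ell/2}\le\Big(\frac{eB\ell^2}{D'}\Big)^{\ell/2}\le e^{-\ell}.$$
A union bound over $2R$ blocks and $T$ batches gives failure probability at most $2\kappa Te^{-\ell}\le1/4$.

**Separation.** A view with shared label $(j,\iota,c)$ has normalizer $Z_j(w)+\omega\lambda x_c^{\sigma_j}$, and a private view in group $j$ has normalizer $Z_j(w)$. Here
$$Z_j(w)=\frac{n-2n_0}{n-1}\,e^{-a/\tau+a+\phi_j(w)}+\frac{n_0+e(n_0-1)}{n-1}\,e^{a^2/\tau-a^2},\qquad\omega=\frac{n_0-1}{n-1}\big(\kappa-e^{a^2/\tau+1-a^2}\big).$$
We have $\alpha e^{a^2/\tau}=e^{-a/\tau}$ and $e^{a^2/\tau+1}=e\kappa/H\le\kappa/2$. Therefore
$$Z_j\asymp e^{-a/\tau},\qquad|Z_j'|\asymp e^{-a/\tau}|\phi_j'|,\qquad\omega\asymp\alpha\kappa=He^{-a/\tau},\qquad t_j:=\frac{Z_j}{\omega\lambda}\asymp\ell^{-2}.$$

The positive-pair term is constant in $w$. The contributions of bulk and private anchors do not depend on $\sigma$. By (5), the anchors with shared labels in group $j$ contribute
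$$\frac{\tau n_0R}{n}\,Z_j'\sum_c\frac{\lambda x_c^{\sigma_j}}{Z_j+\omega\lambda x_c^{\sigma_j}}=\frac{\tau n_0RZ_j'}{n\omega}\Big(\ell-\frac{t_j\,Q'(1+t_j)}{Q(1+t_j)-\sigma_j/2}\Big)$$
to $F_\sigma'$. Hence
$$|\Delta_j(w)|=\frac{\tau n_0R\,|Z_j'|}{n\omega}\cdot\frac{t_j\,Q'(1+t_j)}{2\big(Q(1+t_j)^2-\frac14\big)}.$$

For $t>0$ we have $Q'(1+t)\ge\ell^2$ and $1\le Q(1+t)\le e^{\ell\sqrt{2t}}$. Since $t_j\asymp\ell^{-2}$, the last fraction is $\Omega(1)$. By (4),
$$\max_j|\Delta_j(w)|=\Omega\Big(\frac{\tau\alpha R}H\Big)=\Omega\Big(\frac{\tau R}{D'}\Big)=\Omega\big(\tau\ell^{-5}\,\mathcal E(D')\big).$$
Finally, $a\mapsto a+a^2$ is $3$-Lipschitz on $[0,1]$, so $\mathcal E(D')\ge(e^3\ell^2)^{-3}\,\mathcal E(D)$. Lemma 5 completes the proof. ∎
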